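\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}\newcommand{\ball}{\mathbb B}
\newcommand{\cX}{\mathcal X}\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}\newcommand{\cT}{\mathcal T}
\newcommand{\ba}{\mathbf a}\newcommand{\bc}{\mathbf c}\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}\newcommand{\bn}{\mathbf n}\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}\newcommand{\br}{\mathbf r}\newcommand{\bs}{\mathbf s}
\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}\newcommand{\bw}{\mathbf w}
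\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}\newcommand{\bz}{\mathbf z}
\newcommand{\bo}{\mathbf 0}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\proj}{Proj}

\title{Oracle Complexity of Goldstein Stationarity for Convex Objectives
on Nonconvex Feasible Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many oracle calls are needed to find a $(\delta,\epsilon)$-Goldstein
stationary point of a convex function on a closed, possibly nonconvex, set that is
known in full. Let $L$ bound the Lipschitz constant and $\Delta$ the initial
objective-value gap. On every closed set, a deterministic algorithm succeeds with
$\mathcal O(\Delta L^2\delta^{-1}\epsilon^{-3})$ calls, independently of the
dimension. A randomized algorithm attains the same order without convexity of the
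objective. Our main result is a matching lower bound for convex objectives. It
holds for all randomized algorithms with a local oracle and unrestricted queries,
on a compact set of polynomial dimension that is star-shaped with respect to a
ball. The admissible parameters are $\epsilon\le c_0L$ and
$\exp(-c_0(L/\epsilon)^{1/4})\le\delta L/\Delta\le c_0$, for an absolute constant
$c_0$. In this range, and in the worst case over feasible sets, convexity of the
objective removes the need for randomization but does not lower the order of the
complexity.
\end{abstract}

\section{Introduction}

In many nonconvex problems the loss is convex, and all nonconvexity comes from an
explicit constraint. Such problems have the form
\begin{equation}\label{eq:problem}
 \min_{\bx\in\cX}f(\bx),
\end{equation}
where $\cX\subseteq\RR^d$ is a known closed set and the Lipschitz function $f$ is
accessed through an oracle. Ding and Yuan \cite{DY} call a feasible point
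\emph{$(\delta,\epsilon)$-Goldstein stationary} if
\begin{equation}\label{eq:S}
 S_\delta(\bx):=\dist\Bigl(\bo,\ \conv\bigcup_{\by\in\ball_\delta(\bx)\cap\cX}
 \bigl(\partial f(\by)+N_\cX(\by)\bigr)\Bigr)\le\epsilon .
\end{equation}
They prove two deterministic lower bounds for this criterion. Nonconvex objectives
on certain convex sets require $\exp(\Omega(d))$ calls. Convex objectives require
$\Omega(\epsilon^{-2})$ calls, for large $d$ and small $\delta$, on every set that
is star-shaped with respect to a ball.

The second class includes nonconvex sets, which suggests a question: \emph{how much
does convexity of the objective help when the feasible set is not convex?} The
nonconvex part of the problem is now given to the algorithm at no cost, so one
might expect the rate $\epsilon^{-2}$ of convex optimization, up to logarithms. On
the other hand, \eqref{eq:problem} is nonsmooth and nonconvex, so one might expect
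deterministic algorithms to need exponentially many calls. We show that neither is
the case. The worst-case complexity is
\[
 \Theta\!\left(\frac{\Delta L^2}{\delta\epsilon^3}\right)
\]
for both deterministic and randomized algorithms, in the parameter range
\eqref{eq:range}. This is also the randomized complexity for arbitrary Lipschitz
objectives on arbitrary closed sets (Corollary~\ref{cor:tight}). For fixed $L$ and
$\Delta$, the range contains $\delta=\epsilon^a$ for every $a>0$ and all
sufficiently small $\epsilon$.

Two examples show why known hard functions do not directly give the lower bound.
First, minimizing a nonconvex function $F$ is equivalent to minimizing $t$ over
$\{(\bx,t)\mid t\ge F(\bx)\}$. This set discloses $F$, so the reformulated problem
needs no queries. Second, if $F+\frac\rho2\|\cdot\|^2$ is convex, one can take this
sum as the objective and move the known concave quadratic into a constraint. On a
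ball of radius $R$, this adds $\rho R$ to the Lipschitz bound. The relevant values
are $\rho\asymp\epsilon/\delta$ and $R\gtrsim\Delta/L$, so the bound $L$ is lost
when $\delta\ll\epsilon\Delta/L^2$.

Our construction replaces the quadratic by a family of known maps into spheres, one
for each dyadic length scale. The feasible set is a truncated epigraph of a penalty
for leaving the graph of these maps. Along the graph, a convex function of the
spherical variables reproduces the nonconvex terms of a long chain of functions.
Off the graph, the chain still has to be discovered in order, so infeasible queries
give no shortcut. At every feasible point short of the end of the chain, one
direction decreases the objective and is compatible with all normal vectors in the
sampling neighborhood.

\subsection{Related work}

Without constraints, randomized algorithms find Goldstein stationary points with
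$\mathcal O(\Delta L^2\delta^{-1}\epsilon^{-3})$ calls, up to logarithmic factors in
some analyses \cite{Zhang,Davis,CMO}. Deterministic algorithms have no
dimension-free guarantee \cite{Jordan,TS}, and in fact need exponentially many calls
\cite{K26b,DY0}. Buzaglo and Kornowski \cite{BK} and Li et al.\ \cite{LTY} extend
the randomized rate to convex constraints and convex regularizers. Our upper bounds
use the online-learning argument of Cutkosky et al.\ \cite{CMO}, in an anchored form
like that of \cite{BK}. The added step is a flow-invariance argument of the type in
\cite{Bony,Brezis}, which supplies a convex set of feasible steps inside any closed
set.

The closest lower bounds use nonconvex objectives. Kornowski
\cite[Theorem 3.1]{K26a} proves the order $\Delta L^2\delta^{-1}\epsilon^{-3}$ for
unconstrained problems, zero-respecting algorithms, and
$\delta\gtrsim\epsilon\Delta/L^2$. For $\rho$-weakly convex functions and the
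Moreau-envelope criterion, Li and Pan \cite{LP} prove the order
$\rho L^2\Delta\epsilon^{-4}$. Liu \cite{Liu} treats parallel algorithms, and
\cite{Gaps} extends that bound to exponentially large initial gaps. In these works
the oracle conceals a nonconvex function. The constrained lower bound in
\cite[Corollary 8.23]{BK} also uses noise in the oracle. Here the oracle is exact
and conceals only a convex function. To our knowledge, the best previous lower bound
stated for this setting is $\Omega(L^2/\epsilon^2)$ \cite[Corollary 3.2]{DY}. That
bound holds on each prescribed star-shaped set. Ours concerns the worst such set and
is larger by a factor of order $\Delta/(\delta\epsilon)$.

Several devices in the proof are standard. Maxima of functions with decreasing
offsets go back to Nemirovski and Yudin \cite{NY}. Concealing a chain in random
directions follows \cite{WS,CDHS}. Using separate coordinates for different dyadic
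scales is familiar from metric embeddings \cite{Assouad}.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the model and proves a fact about closed sets.
Section~\ref{sec:upper} gives the algorithms. Section~\ref{sec:lower} states and
proves the main lower bound, and Section~\ref{sec:discussion} lists consequences and
open questions. Two auxiliary lemmas are proved in Appendix~\ref{app}.

\section{Preliminaries and geometric background}\label{sec:prelim}

\subsection{Notation and stationarity measures}

Norms are Euclidean, $\ball_r(\bx)$ is a closed ball, and $s_+=\max\{s,0\}$. We write
$\partial f$ for the Clarke subdifferential and $N_\cX$ for the limiting normal cone
\cite{RW}. The Goldstein subdifferential is
$\partial_\delta f(\bx)=\conv\bigcup_{\by\in\ball_\delta(\bx)}\partial f(\by)$. For
$\bz\in\RR^n$, the vector $\bz_{<i}$ keeps the coordinates with index less than $i$
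and sets the others to zero. The vectors $\bz_{>i}$ and $\bz_{\ge i}$ are defined
likewise.

For $\bx\in\cX$, let $\cN_\delta(\bx)$ be the closed convex cone generated by all
$N_\cX(\by)$ with $\by\in\ball_\delta(\bx)\cap\cX$. Put
\[
 \cD_\delta(\bx)=\{\bv\mid\langle\bn,\bv\rangle\le0\ \ \forall\,\bn\in\cN_\delta(\bx)\},
 \qquad
 W_\delta(\bx)=\dist\bigl(\bo,\partial_\delta f(\bx)+\cN_\delta(\bx)\bigr).
\]
The measure $W_\delta$ is at most $S_\delta$. It is also at most the residual
$\dist(\bo,\partial_\delta f(\bx)+N_\cX(\bx))$ used in \cite{BK}. The lower bound is
proved for $W_\delta$ and therefore applies to both criteria.

\subsection{Geometry of constraint sets}

A set $\cX$ is \emph{star-shaped with respect to a ball} if it contains every segment
joining a point of that ball to a point of $\cX$. The next proposition needs only
closedness.

\begin{proposition}[Feasible steps]\label{prop:cone}
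Let $\cX$ be closed, $\bx\in\cX$, and $f$ Lipschitz.
\begin{enumerate}[(i)]
\item If $\bv\in\cD_\delta(\bx)$ and $\|\bv\|\le\delta/2$, then $\bx+\bv\in\cX$.
\item If $\bar\bg$ is a convex combination of subgradients of $f$ at points of
$\ball_\delta(\bx)\cap\cX$, then
\[
 S_\delta(\bx)\le\pi_\bx(\bar\bg):=
 \max\{-\langle\bar\bg,\bv\rangle\mid\bv\in\cD_\delta(\bx),\ \|\bv\|\le1\}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) For $t\in[0,1]$, let $\bp_t$ be a point of $\cX$ nearest to $\bx+t\bv$. Put
$\bn_t=\bx+t\bv-\bp_t$ and $\varphi(t)=\|\bn_t\|^2$. Then $\bn_t\in N_\cX(\bp_t)$ and
$\|\bp_t-\bx\|\le2t\|\bv\|\le\delta$, so $\langle\bn_t,\bv\rangle\le0$. Hence
\[
 \varphi(t+s)\le\|\bn_t+s\bv\|^2\le\varphi(t)+s^2\|\bv\|^2\qquad(0\le s\le1-t).
\]
Summing over $k$ equal subintervals gives $\varphi(1)\le\|\bv\|^2/k$ for every $k$.

(ii) Take $\by_1,\dots,\by_k\in\ball_\delta(\bx)\cap\cX$, $\bn_i\in N_\cX(\by_i)$,
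and $\bg_i\in\partial f(\by_i)$. For $0<t<1$, the vector
$(1-t)\bar\bg+\frac tk\sum_i(\bg_i+k\bn_i/t)$ belongs to the convex hull in
\eqref{eq:S}. It tends to $\bar\bg+\sum_i\bn_i$ as $t\downarrow0$; this limit is also
used in \cite[Appendix C]{DY}. Thus
$S_\delta(\bx)\le\dist(-\bar\bg,\cN_\delta(\bx))$. By the Moreau decomposition, this
distance equals $\pi_\bx(\bar\bg)$.
\end{proof}

\subsection{Algorithms and oracle complexity}

We use the local oracle of \cite{TS,DY}. A query at any $\bq\in\RR^d$ reveals the
germ of $f$ at $\bq$, which determines $f(\bq)$ and $\partial f(\bq)$. The input
consists of $\cX$, a point $\bc\in\cX$, and $L,\Delta,\delta,\epsilon>0$. Only oracle
calls are counted; in particular, operations on $\cX$ are free. An objective is
\emph{admissible} if it is globally $L$-Lipschitz and
$f(\bc)-\inf_\cX f\le\Delta$. A randomized algorithm is a deterministic algorithm
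with an additional random seed.

Let $\cT^{\rm det}_{\rm cvx}$ be the least $T$ with the following property. For every
$d$, every closed $\cX\subseteq\RR^d$, and every $\bc\in\cX$, some deterministic
algorithm returns a feasible point satisfying \eqref{eq:S} within $T$ calls on all
admissible convex objectives. Define $\cT^{\rm rand}_{\rm cvx}$ in the same way for
randomized algorithms with success probability at least $2/3$. Dropping convexity of
the objective gives $\cT^{\rm det}_{\rm Lip}$ and $\cT^{\rm rand}_{\rm Lip}$. At small
accuracies, $\cT^{\rm det}_{\rm Lip}=\infty$ \cite{TS,K26b,DY0}.

\section{Complexity upper bounds under set constraints}\label{sec:upper}

\begin{theorem}[Dimension-free bounds on closed sets]\label{thm:upper}
Let $\cX$ be closed, $\epsilon\le L$, and $\delta\epsilon\le\Delta$. A
$(\delta,\epsilon)$-Goldstein stationary point can be found with
$\mathcal O(\Delta L^2\delta^{-1}\epsilon^{-3})$ calls, all at feasible points,
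\begin{enumerate}[(i)]
\item deterministically for every admissible convex objective, using the value and
one arbitrary subgradient per call;
\item with probability at least $2/3$ for every admissible objective, using the
local oracle.
\end{enumerate}
\end{theorem}

\begin{proof}
Both algorithms start at $\bc$ and run in epochs of $k$ steps. In an epoch anchored
at $\bx\in\cX$, put $V=\cD_\delta(\bx)\cap\ball_{\delta/2}(\bo)$ and
\[
 \bv_1=\bo,\qquad
 \bv_{i+1}=\proj_V\Bigl(\bv_i-\frac{\delta}{2L\sqrt k}\,\bg_i\Bigr),\qquad
 \bar\bg=\frac1k\sum_{i=1}^k\bg_i .
\]
Here $\bg_i$ is a subgradient at a point of $\bx+V$, specified below. These points
are feasible by Proposition~\ref{prop:cone}(i). The next anchor $\bx^+$ is the point
$\bx+\bv_i$, $1\le i\le k$, of least objective value. Telescoping $\|\bv_i-\bv\|^2$
gives $\sum_i\langle\bg_i,\bv_i-\bv\rangle\le\delta L\sqrt k/2$ for every $\bv\in V$.
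Therefore
\begin{equation}\label{eq:regret}
 \frac1k\sum_{i=1}^k\langle\bg_i,\bv_i\rangle
 \le\frac\delta2\Bigl(\frac L{\sqrt k}-\pi_\bx(\bar\bg)\Bigr).
\end{equation}

(i) Take $k=\lceil4L^2/\epsilon^2\rceil$ and $\bg_i\in\partial f(\bx+\bv_i)$. If
$\pi_\bx(\bar\bg)\le\epsilon$, return $\bx$; it is stationary by
Proposition~\ref{prop:cone}(ii). Otherwise, the convexity inequality
$f(\bx+\bv_i)-f(\bx)\le\langle\bg_i,\bv_i\rangle$ and \eqref{eq:regret} give
$f(\bx^+)<f(\bx)-\delta\epsilon/4$. There are at most $1+4\Delta/(\delta\epsilon)$
epochs.

(ii) Draw $s_i$ uniformly from $[0,1]$. Let $\bg_i$ be the least-norm maximizer of
$\langle\cdot,\bv_i\rangle$ on $\partial f(\bx+s_i\bv_i)$. The maximum is the Clarke
directional derivative, which bounds $\frac{d}{ds}f(\bx+s\bv_i)$ almost everywhere.
Conditionally on the past, it follows that
$\mathbb E\langle\bg_i,\bv_i\rangle\ge f(\bx+\bv_i)-f(\bx)$. A second call evaluates
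$f(\bx+\bv_i)$. Run $K=\lceil12\Delta/(\delta\epsilon)\rceil$ epochs with
$k=\lceil36L^2/\epsilon^2\rceil$. Summing \eqref{eq:regret} shows that the average of
$\pi_\bx(\bar\bg)$ over the epochs has expectation at most
$2\Delta/(\delta K)+L/\sqrt k\le\epsilon/3$. Return the anchor with the least
$\pi_\bx(\bar\bg)$ and apply Markov's inequality.
\end{proof}

\begin{remark}[Convex feasible sets]\label{rem:convex}
For comparison, when $\cX$ and $f$ are both convex, recursive regularization in the
manner of \cite{AZ} makes the dependence on $\delta$ polylogarithmic. Put
$K=\lceil\log_2(8\Delta/(\delta\epsilon))\rceil$, $\epsilon'=\epsilon/(2K)$,
$\Phi_0=f$, $\bx_0=\bc$, and $\Phi_{s+1}=\Phi_s+\epsilon'\|\cdot-\bx_s\|$. If $\bx_s$
minimizes $\Phi_s$ on $\cX$ to accuracy $2^{-s}\Delta$, then $\Phi_{s+1}$ has a
minimizer within $2^{-s}\Delta/\epsilon'$ of $\bx_s$. The projected subgradient method
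finds $\bx_{s+1}$ of accuracy $2^{-s-1}\Delta$ in $\mathcal O((L/\epsilon')^2)$ calls.
The final gap is at most $\delta\epsilon/8$. By the alternative in the proof of (i),
$\bx_K$ is $(\delta,\epsilon/2)$-stationary for $\Phi_K$, and hence
$(\delta,\epsilon)$-stationary for $f$. The total is
$\mathcal O(K^3L^2/\epsilon^2)$ calls.
\end{remark}

\section{Matching oracle complexity lower bound}\label{sec:lower}

\subsection{Constraint geometry and lower bounds}

For a constant $c_0>0$, consider the conditions
\begin{equation}\label{eq:range}
 0<\epsilon\le c_0L,\qquad
 \exp\bigl(-c_0(L/\epsilon)^{1/4}\bigr)\le\frac{\delta L}{\Delta}\le c_0 .
\end{equation}

\begin{theorem}[Convex objectives on a star-shaped set]\label{thm:lower}
There are absolute constants $c_0,c_1,c_2>0$ with the following property. Assume
\eqref{eq:range} and put $Q=\Delta L^2/(\delta\epsilon^3)$. There exist $d\le Q^{c_2}$,
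a compact set $\cX\subseteq\RR^d$, and $\bc\in\cX$, depending only on
$L,\Delta,\delta,\epsilon$, such that:
\begin{enumerate}[(i)]
\item $\cX$ is star-shaped with respect to $\ball_r(\bc)$, where $r=\Delta/(136L)$;
\item for every randomized algorithm making fewer than $c_1Q$ local-oracle calls,
there is an admissible convex objective on which it returns a feasible point with
$W_\delta\le\epsilon$ with probability at most $1/4$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Worst-case oracle complexity]\label{cor:tight}
Under \eqref{eq:range}, each of $\cT^{\rm det}_{\rm cvx}$, $\cT^{\rm rand}_{\rm cvx}$,
and $\cT^{\rm rand}_{\rm Lip}$ is $\Theta(\Delta L^2\delta^{-1}\epsilon^{-3})$. This
remains true if the feasible sets are required to be compact and to satisfy
Theorem~\ref{thm:lower}(i).
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower}, using $W_\delta\le S_\delta$ and
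$\cT^{\rm rand}_{\rm cvx}\le\min\{\cT^{\rm det}_{\rm cvx},\cT^{\rm rand}_{\rm Lip}\}$.
\end{proof}

\subsection{Proof of the lower bound}

We work in normalized units and rescale at the end. Fix $\tau\in(0,1]$ and an integer
$J\ge1$ such that
\begin{equation}\label{eq:par}
 \tau J^4\le1,\qquad \Gamma:=\tau J^22^J\ge100 .
\end{equation}
Note that $\Gamma\le2^J$. Put $n=\lfloor\Gamma/(40\tau^3)\rfloor\ge2$, $\mu=10^{-6}$,
and $\delta_0=\mu/25$. The instance will have sampling radius $\delta_0$, accuracy of
order $\tau$, and initial gap of order $\Gamma$. It will require $n$ calls.

\paragraph{A chain with a common descent direction.}
Let $H(s)=s^2/2$ for $0\le s\le1$ and $H(s)=s-1/2$ for $s\ge1$. For $\bz\in\RR^n$, let
$\ba$ have coordinates $a_l=(\tau-z_l)_+$, and write $\alpha_i=\|\ba_{<i}\|$ and
$\beta_i=\|\bz_{>i}\|$. For $1\le i\le n$, define $F_i=A_i-B_i$, where
\[
 A_i(\bz)=-z_i+\frac{H(\tau\alpha_i)}{\tau}-i\tau^3,\qquad
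 B_i(\bz)=\frac\tau2\sum_{j=1}^Jj^22^j\frac{\beta_i^2}{4^j+\beta_i^2}.
\]
The middle term of $A_i$ is a Moreau envelope of the distance to a convex set. Thus
$A_i$ is convex and $2$-Lipschitz, and its gradient is $\tau$-Lipschitz. Direct
differentiation gives
\begin{equation}\label{eq:gradF}
 -\nabla F_i(\bz)=\be_i+\min\{\tau,1/\alpha_i\}\,\ba_{<i}+\omega(\beta_i)\,\bz_{>i},
 \qquad\omega(\beta)=\tau\sum_{j=1}^J\frac{j^28^j}{(4^j+\beta^2)^2},
\end{equation}
where $\be_i$ is a standard basis vector and $1/0=\infty$.

\begin{lemma}[Common descent direction]\label{lem:chain}
Let $\bz\in\RR^n_+$, and call an index $i$ \emph{live} if $\|\bz_{\ge i}\|<2^J$.
\begin{enumerate}[(i)]
\item If $i$ is not live, then $F_i(\bz)\le-\Gamma/10$. Moreover,
$F_n(\bz)\ge-z_n-\Gamma/40$.
\item There is $\bu\in\RR^n_+$ with $\|\bu\|\le30$ such that $u_l=0$ whenever
$z_l\ge2^J$, and $\langle\nabla F_i(\bz),\bu\rangle\le-\tau$ for every live $i$.
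\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $a_l\le\tau$, we have $H(\tau\alpha_i)/\tau\le\tau\alpha_i^2/2\le i\tau^3$.
Hence $F_i\le-z_i-B_i$. If $i$ is not live, then $z_i\ge2^{J-1}\ge\Gamma/2$ or
$\beta_i\ge2^{J-1}$. In the latter case the term $j=J$ gives $B_i\ge\Gamma/10$. The
bound on $F_n$ follows from $B_n=0$ and $n\tau^3\le\Gamma/40$.

(ii) Let $I$ be the set of live indices with $\alpha_i<1$ and $\beta_i<1$. For $i<i'$
in $I$,
\[
 (i'-i-1)\frac{\tau^2}2\le\sum_{i<l<i'}(a_l^2+z_l^2)\le\alpha_{i'}^2+\beta_i^2<2,
\]
because $a_l+z_l\ge\tau$. Therefore $\#I\le6/\tau^2$.

For $1\le j\le J$, let $\ba^{(j)}=\ba_{<i}/\alpha_i$ for the smallest $i$ with
$\alpha_i\ge2^{j-1}$. Let $\bz^{(j)}=\bz_{>i}/\beta_i$ for the largest live $i$ with
$\beta_i\ge2^{j-1}$. Either vector is zero if no such index exists. Set
\[
 \bu=\tau\sum_{i\in I}\be_i+\sum_{j=1}^J\frac8{j^2}\bigl(\ba^{(j)}+\bz^{(j)}\bigr).
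\]
Then $\|\bu\|\le\sqrt6+16\pi^2/6<30$. Every summand is nonnegative and is supported
where $z_l<2^J$.

The three terms in \eqref{eq:gradF} are nonnegative vectors, so it suffices to find
one whose inner product with $\bu$ is at least $\tau$. For $i\in I$, take $\be_i$. For
any other live $i$, we have $\beta_i<2^J$ and
$\alpha_i\le\tau\sqrt n\le J2^{J/2}/\sqrt{40}<2^J$. Thus $\alpha_i$ or $\beta_i$ lies
in $[2^{j-1},2^j)$ for some $1\le j\le J$. In the first case,
\[
 \langle\ba_{<i},\ba^{(j)}\rangle\ge2^{j-1},\qquad
 \min\{\tau,1/\alpha_i\}\ge\tau j^22^{-j-2}.
\]
In the second case, $\langle\bz_{>i},\bz^{(j)}\rangle\ge2^{j-1}$ and
$\omega(\beta_i)\ge\tau j^22^{-j-2}$. Either contribution is at least
$8j^{-2}\cdot2^{j-1}\cdot\tau j^22^{-j-2}=\tau$.
\end{proof}

\paragraph{The feasible set.}
Let $E=(\RR^m)^n$, where $m$ is chosen later, and identify $E$ with
$\{0\}\times E\subseteq\RR\times E$. For $\bx=(\bx^1,\dots,\bx^n)\in E$, put
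$\rho_l=(1+\sum_{k\ge l}\|\bx^k\|^2)^{1/2}$, so that $\rho_{n+1}=1$. Define
\[
 \Pi(\bx)=\Bigl(\frac1{\rho_1},\frac{\bx^1}{\rho_1\rho_2},\dots,
 \frac{\bx^n}{\rho_n\rho_{n+1}}\Bigr)\in\RR\times E,
\]
and denote its blocks by $\Pi^0,\dots,\Pi^n$.

\begin{lemma}[A map into the sphere]\label{lem:lift}
\leavevmode
\begin{enumerate}[(i)]
\item $\sum_{l=0}^i\|\Pi^l(\bx)\|^2=\rho_{i+1}^{-2}$ for $0\le i\le n$. In particular,
$\|\Pi(\bx)\|=1$.
\item $\Pi$ is $3$-Lipschitz, and its derivative $D\Pi$ is $10$-Lipschitz.
\item $\|\Pi(s\bx)-s\Pi(\bx)\|\le3(1-s)$ for $0\le s\le1$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app}. Part (i) is the reason for using $\Pi$. For all
$i$ at once, it expresses a decreasing function of $\sum_{l>i}\|\bx^l\|^2$ as a convex
function of $\Pi(\bx)$.

For $1\le j\le J$, put $r_j=2^j/j$, $\lambda_j=\tau j^3$, and
$P_j(\bx)=r_j\Pi(2^{-j}\bx)$. The map $P_j$ is $(3/j)$-Lipschitz, and $DP_j$ is
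$10\cdot2^{-j}$-Lipschitz. By \eqref{eq:par} and $\sum_{j\ge1}j^32^{-j}=26$,
\begin{equation}\label{eq:sums}
 \sum_j\lambda_j\le1,\qquad\sum_j\lambda_jr_j\le2\Gamma,\qquad
 \sum_j\lambda_j2^{-j}\le26\tau .
\end{equation}
The variables are $\bp=(\bx,\by,t)$, with $\bx\in E$,
$\by=(\by_1,\dots,\by_J)\in(\RR\times E)^J$, and $t\in\RR$. Define
\begin{gather*}
 h(\bx,\by)=4\sum_{j=1}^J\lambda_j\|\by_j-P_j(\bx)\|,\\
 \cX=\bigl\{(\bx,\by,t)\ \big|\ h(\bx,\by)\le t\le26\Gamma,\ \
 \|\bx\|\le2^{J+2}\sqrt n\bigr\},\qquad\bc=(\bo,\bo,25\Gamma).
\end{gather*}
The function $h$ is $16$-Lipschitz, and $12$-Lipschitz in $\bx$. On $\cX$ we have
$\|\by_j\|\le2^J+7\Gamma/\tau$, so $\cX$ is compact. Since $2^J$, $\Gamma$, and
$1/\tau$ are $\mathcal O(n)$, there is $R=n^{\mathcal O(1)}$, \emph{independent of
$m$}, such that $\cX+\ball_1(\bo)\subseteq\ball_R(\bo)$.

\begin{lemma}[Star-shapedness]\label{lem:star}
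The set $\cX$ is star-shaped with respect to $\ball_{\Gamma/17}(\bc)$.
\end{lemma}

\begin{proof}
Write points as $(\bq,t)$ with $\bq=(\bx,\by)$. Lemma~\ref{lem:lift}(iii) and
\eqref{eq:sums} give $h(s\bq)\le s\,h(\bq)+24\Gamma(1-s)$ for $s\in[0,1]$. Every
$(\bq_0,t_0)$ in the ball satisfies $24\Gamma+16\|\bq_0\|\le t_0$. For
$(\bq,t)\in\cX$, it follows that
\[
 h\bigl(s\bq+(1-s)\bq_0\bigr)\le s\,h(\bq)+(1-s)(24\Gamma+16\|\bq_0\|)
 \le st+(1-s)t_0 .
\]
The other two constraints are convex and hold on the ball.
\end{proof}

\paragraph{The convex objectives.}
The hidden parameter is $\sigma\in\{1,\dots,m\}^n$; the set $\cX$ does not depend on
it. Let $\bs_l\in E$ be the coordinate vector with index $\sigma_l$ in block $l$. Put
$\bz(\bx)=(\langle\bx,\bs_l\rangle)_{l=1}^n$ and
\[
 M=\frac{2^{J+1}}\mu,\qquad\eta=\frac{\mu\tau^2}\Gamma,\qquad
 \theta=\frac{\eta^2}{Mn}\le\frac{\tau^3}8 .
\]
For $0\le i\le n$, let $K_i=\{\sum_{l>i}\xi_l\bs_l\mid0\le\xi_l\le M\}$. For
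$\bv\in\RR\times E$, define $G_i^0(\bv)=H(\dist(\bv,K_i))$. One gradient of $G_i^0$
could reveal all of $\sigma_{i+1},\dots,\sigma_n$. We therefore use the approximation
\begin{equation}\label{eq:G}
 G_i(\bv)=\max_{\|\bw\|\le1}\Bigl\{\langle\bw,\bv\rangle-\frac12\|\bw\|^2
 -M\sum_{l>i}\bigl(\langle\bw,\bs_l\rangle-\theta\bigr)_+\Bigr\}.
\end{equation}

\begin{lemma}[Concealed distance functions]\label{lem:mask}
\leavevmode
\begin{enumerate}[(i)]
\item $G_i$ is convex, nonnegative, and $1$-Lipschitz. Its gradient is $1$-Lipschitz,
and $G_i(\bo)=0$.
\item $|G_i-G_i^0|\le\eta$ and $\|\nabla G_i-\nabla G_i^0\|\le\eta$ everywhere.
\item If $\langle\bv,\bs_l\rangle<\theta$ for all $l>k$, then deleting the terms with
$l>k$ from \eqref{eq:G} does not change $G_i(\bv)$.
\end{enumerate}
\end{lemma}

This lemma is also proved in Appendix~\ref{app}. For $1\le i\le n$, set
\begin{equation}\label{eq:phi}
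 \phi_i(\bx,\by)=A_i(\bz(\bx))
 +\sum_{j=1}^J\lambda_jr_j\Bigl(G_i(\by_j/r_j)-\frac12\Bigr),
\end{equation}
and define
\begin{align*}
 \tilde f_\sigma(\bp)&=t+\max\{\phi_1(\bx,\by),\dots,\phi_n(\bx,\by),-\Gamma/20\}
 +20\mu\,G_0(\bx/\mu),\\
 f_\sigma(\bp)&=\max\bigl\{\tilde f_\sigma(\bp),\ 25\|\bp\|-49R-\Gamma/20\bigr\}.
\end{align*}
The function $\tilde f_\sigma$ is convex and $24$-Lipschitz. Since
$\phi_i(\bo,\bo)\le-\Gamma/2$, its value at the origin is $-\Gamma/20$. Hence
$f_\sigma$ is convex and $25$-Lipschitz, equals $\tilde f_\sigma$ on $\ball_R(\bo)$,
and equals the radial term when $\|\bp\|>49R$. As $t\ge0$ on $\cX$,
\begin{equation}\label{eq:gap}
 f_\sigma(\bc)-\min_\cX f_\sigma\le25\Gamma .
\end{equation}

Let $\phi_i^0$ be given by \eqref{eq:phi} with $G_i^0$ in place of $G_i$. Suppose that
$\bx=\sum_lz_l\bs_l$ with $\bz\in\RR_+^n$. For $l\ge1$, block $l$ of $\Pi(2^{-j}\bx)$
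is a multiple of $\bs_l$ with coefficient in $[0,1]$. By Lemma~\ref{lem:lift}(i),
$\dist(\Pi(2^{-j}\bx),K_i)^2=4^j/(4^j+\beta_i^2)\le1$. Since
$\lambda_jr_j=\tau j^22^j$, we obtain
\begin{equation}\label{eq:restrict}
 \phi_i^0\bigl(\bx,P_1(\bx),\dots,P_J(\bx)\bigr)=F_i(\bz).
\end{equation}

\begin{lemma}[Lower bound on the stationarity measure]\label{lem:residual}
If $\bp=(\bx,\by,t)\in\cX$ and $\langle\bx,\bs_n\rangle\le1$, then
$W_{\delta_0}(\bp)\ge\tau/240$ for the objective $f_\sigma$.
\end{lemma}

\begin{proof}
Let $U$ be the open ball of radius $2\delta_0$ about $\bp$. On $U$ we have
$f_\sigma=\tilde f_\sigma$. We find $\bv$ with $\|\bv\|\le120$ such that, for every
$\bp'=(\bx',\by',t')\in U$:
\begin{enumerate}[(a)]
\item if $\bp'\in\cX$, then $\bp'+s\bv\in\cX$ for all small $s>0$;
\item the directional derivative satisfies $f_\sigma'(\bp';\bv)\le-\tau/2$.
\end{enumerate}
By (a), all regular normals at points of $\cX\cap U$ have nonpositive inner product
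with $\bv$. This passes to limiting normals, and hence to $\cN_{\delta_0}(\bp)$. By
(b) and convexity, $\langle\bg,\bv\rangle\le-\tau/2$ for all
$\bg\in\partial_{\delta_0}f_\sigma(\bp)$. Cauchy--Schwarz then gives the lemma.

We use the following elementary fact. If $\br\ne\bo$ and
$\|\br'-\br\|\le\kappa\|\br\|$ with $\kappa<1$, then
\begin{equation}\label{eq:angle}
 \Bigl\langle\frac{\br'}{\|\br'\|},\frac{\br}{\|\br\|}\Bigr\rangle
 \ge\frac{1-\kappa}{1+\kappa}.
\end{equation}

\medskip\noindent\textbf{Case 1: $\|\by_j-P_j(\bx)\|\ge\mu$ for some $j$.}
Let $\bw$ be the unit vector along $\by_j-P_j(\bx)$. Let $\bv$ have $\by_j$-component
$-\bw$, $t$-component $-2\lambda_j$, and all other components zero. On $U$, the vector
$\by_j-P_j(\bx)$ changes by at most $8\delta_0<\mu/3$. By \eqref{eq:angle}, $h$
decreases along $\bv$ at rate at least $2\lambda_j$, which gives (a). Each $\phi_i$ is
$\lambda_j$-Lipschitz in $\by_j$, so $f_\sigma'(\bp';\bv)\le-\lambda_j\le-\tau$.

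\medskip
In the remaining cases, $\|\by_j-P_j(\bx)\|<\mu$ for all $j$. Hence $h\le6\mu$ on $U$.
Let $\bar\bx$ be the projection of $\bx$ onto the box $\mu K_0$.

\medskip\noindent\textbf{Case 2: $t\ge1$.}
The constraint $h\le t$ is strict on $U$. Take $\bv=(\bo,\bo,-1)$.

\medskip\noindent\textbf{Case 3: $t<1$ and $\|\bx-\bar\bx\|\ge2\mu$.}
Let $\bw$ be the unit vector along $\bx-\bar\bx$, and take $\bv=(-\bw,\bo,12)$. The
constraint $h\le t$ is preserved because $h$ is $12$-Lipschitz in $\bx$. The upper
bound on $t$ is strict on $U$. Since $\bo\in\mu K_0$, we have
$\langle\bx,\bw\rangle\ge\|\bx-\bar\bx\|$. Thus $\langle\bx',\bw\rangle>0$, so
$\|\bx'\|$ decreases along $\bv$. This proves (a).

The map $\bx'\mapsto\bx'-\proj_{\mu K_0}(\bx')$ is $1$-Lipschitz and has norm greater
than $\mu$ on $U$. Its normalization is therefore $\nabla G_0^0(\bx'/\mu)$. By
\eqref{eq:angle} with $\kappa=1/25$ and Lemma~\ref{lem:mask}(ii),
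\[
 f_\sigma'(\bp';\bv)\le12+2-20\bigl(\tfrac{12}{13}-\eta\bigr)<-4 .
\]

\medskip\noindent\textbf{Case 4: $t<1$ and $\|\bx-\bar\bx\|<2\mu$.}
Write $\bar\bx=\sum_lz_l\bs_l$, where $\bz\in[0,2^{J+1}]^n$ and $z_n\le1$. Put
$\bar\by_j=P_j(\bar\bx)$. On $U$,
\begin{equation}\label{eq:near}
 \|\bx'-\bar\bx\|\le3\mu,\qquad\|\by_j'-\bar\by_j\|\le8\mu\quad(1\le j\le J).
\end{equation}
Take $\bu$ from Lemma~\ref{lem:chain} for this $\bz$, and set
\[
 \dot\bx=\sum_lu_l\bs_l,\qquad\dot\by_j=DP_j(\bar\bx)\dot\bx,\qquad
 \bv=(\dot\bx,\dot\by,\tau/4).
\]
Then $\|\dot\bx\|\le30$ and $\|\dot\by_j\|\le90/j$, so $\|\bv\|\le120$.

Along $\bv$, the vector $\by_j'-P_j(\bx')$ changes at rate
$\|(DP_j(\bar\bx)-DP_j(\bx'))\dot\bx\|\le900\mu2^{-j}$. By \eqref{eq:sums}, $h$
increases at rate at most $4\cdot900\cdot26\,\mu\tau<\tau/4$. The other two
constraints are strict on $U$, because $t<1$ and $\|\bar\bx\|\le2^{J+1}\sqrt n$. This
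proves (a).

By \eqref{eq:sums}, \eqref{eq:restrict}, \eqref{eq:near}, and Lemma~\ref{lem:mask},
\[
 |\phi_i(\bx',\by')-F_i(\bz)|\le6\mu+8\mu+2\Gamma\eta<1 .
\]
Lemma~\ref{lem:chain}(i) and $\Gamma\ge100$ now give
$\phi_n>-2-\Gamma/40>-\Gamma/20$ on $U$. They also give $\phi_i<-\Gamma/20$ on $U$ if
$i$ is not live. Hence the maximum in $\tilde f_\sigma$ is attained only by functions
$\phi_i$ with $i$ live. For such $i$, differentiating \eqref{eq:restrict} along
$\bz+s\bu$, $s\ge0$, gives
\[
 \bigl\langle\nabla\phi_i^0(\bar\bx,\bar\by),(\dot\bx,\dot\by)\bigr\rangle
 =\langle\nabla F_i(\bz),\bu\rangle\le-\tau .
\]
Replacing $\nabla\phi_i^0(\bar\bx,\bar\by)$ by $\nabla\phi_i(\bx',\by')$ changes the
left side by at most
\[
 90\mu\tau+\sum_j\lambda_j\Bigl(\frac{8\mu}{r_j}+\eta\Bigr)\frac{90}j
 \le(90+720\cdot26)\mu\tau+90\eta<\frac\tau8 .
\]
It remains to treat the term $20\mu G_0(\bx'/\mu)$. The $\bs_l$-coordinate of
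$\nabla G_0^0(\bx'/\mu)$ is positive only if $\langle\bx',\bs_l\rangle>2^{J+1}$. In
that event $z_l\ge2^J$, so $u_l=0$. This term therefore increases at rate at most
$600\eta<\tau/8$. Altogether,
$f_\sigma'(\bp';\bv)\le\tau/4-\tau+\tau/8+\tau/8=-\tau/2$.
\end{proof}

\paragraph{Oracle simulation.}
Say that $\bp=(\bx,\by,t)$ \emph{exposes} the index $l$ if $\|\bp\|\le49R$ and at
least one of the numbers $\langle\bx,\bs_l\rangle,\langle\by_1,\bs_l\rangle,\dots,
\langle\by_J,\bs_l\rangle$ has absolute value at least $\mu\theta$. For $1\le k\le n$,
obtain $f_\sigma^{[k]}$ from $f_\sigma$ by deleting the functions $\phi_i$ with $i>k$
and all terms with $l>k$ in \eqref{eq:G}. This function depends only on
$\sigma_1,\dots,\sigma_k$.

\begin{lemma}[Consistency of the local responses]\label{lem:hide}
If a point $\bp$, feasible or not, exposes no index $l\ge k$, then
$f_\sigma=f_\sigma^{[k]}$ in a neighborhood of $\bp$.
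\end{lemma}

\begin{proof}
The deletions preserve the Lipschitz bound of $\tilde f_\sigma$ and its value at the
origin. Thus both functions equal the radial term where $\|\bp\|>49R$.

Suppose that $\|\bp\|\le49R$. Since $r_j\ge1$, the $\bs_l$-coordinates of $\bx$,
$\bx/\mu$, and $\by_j/r_j$ have absolute value less than $\theta$ for all $l\ge k$.
These inequalities persist in a neighborhood of $\bp$. There,
Lemma~\ref{lem:mask}(iii) allows the terms with $l>k$ to be deleted. In particular,
$G_i(\by_j/r_j)$ takes the same value for all $i\ge k$. Using
$H(b)-H(a)\le(b^2-a^2)/2$ for $b\ge a$, we obtain, for $k\le i<n$ and
$\bz=\bz(\bx)$,
\[
 \phi_{i+1}-\phi_i
 \le z_i-z_{i+1}+\frac\tau2(\tau-z_i)_+^2-\tau^3
 \le2\theta+\frac\tau2(\tau+\theta)^2-\tau^3<0 .
\]
The last inequality uses $\theta\le\tau^3/8$. Hence the functions $\phi_i$ with $i>k$
can be deleted as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
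Take $m=\lceil4n^2(49R/(\mu\theta))^2\rceil$. This is legitimate because $R$ and
$\theta$ do not depend on $m$. The dimension $d=nm+J(nm+1)+1$ is $n^{\mathcal O(1)}$.

Consider an algorithm that makes fewer than $n$ calls. Fix its seed and draw $\sigma$
uniformly. Simulate the algorithm by answering its $k$-th query with
$f_\sigma^{[k]}$, stopping if it produces no further point. Let $\bp_1,\bp_2,\dots$ be
the queries followed by the output. There are at most $n$ such points, and $\bp_k$
depends only on $\sigma_1,\dots,\sigma_{k-1}$. A vector of norm at most $49R$ has at
most $(49R/(\mu\theta))^2$ coordinates of absolute value at least $\mu\theta$. Hence
$\bp_k$ exposes a given $l\ge k$ with probability at most $1/(4n^2)$.

With probability at least $3/4$, no $\bp_k$ exposes an index $l\ge k$. On this event,
Lemma~\ref{lem:hide} shows that the simulated run is the actual run on $f_\sigma$. A
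feasible output has norm at most $R$ and does not expose $n$. By
Lemma~\ref{lem:residual}, it satisfies $W_{\delta_0}\ge\tau/240$. Averaging over the
seed yields a fixed $\sigma$ for which, with probability at least $3/4$, the algorithm
does not return a feasible point with $W_{\delta_0}<\tau/240$.

It remains to choose the parameters and rescale. Put
\[
 \tau=\frac{12000\,\epsilon}L,\qquad\ell=\frac\delta{\delta_0},\qquad
 \bar\Gamma=\frac\Delta{L\ell}.
\]
For small $c_0$, \eqref{eq:range} gives $\tau\le1$ and $\bar\Gamma\ge800$. Let $J$ be
the largest integer with $\tau J^22^J\le\bar\Gamma$. Then $J\ge1$ and
$\bar\Gamma/8\le\Gamma\le\bar\Gamma$. Moreover,
\[
 J\le\log_2\frac{\bar\Gamma}\tau\le\log_2\frac\Delta{\delta\epsilon}
 \le2c_0\Bigl(\frac L\epsilon\Bigr)^{1/4}+\log_2\frac L\epsilon .
\]
Since $L/\epsilon\ge1/c_0$, this gives $\tau J^4\le1$ for small $c_0$. Thus
\eqref{eq:par} holds.

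Use the feasible set $\ell\cX$, the reference point $\ell\bc$, and the objectives
$\bp\mapsto(L\ell/25)f_\sigma(\bp/\ell)$. These objectives are convex and
$L$-Lipschitz. By \eqref{eq:gap}, their initial gap is at most
$L\ell\Gamma\le\Delta$. The ball in Lemma~\ref{lem:star} acquires radius
$\ell\Gamma/17\ge\Delta/(136L)$. The residual bound becomes
$W_\delta\ge L\tau/6000=2\epsilon$. Finally,
$\bar\Gamma/(640\tau^3)\le n\le\bar\Gamma/(40\tau^3)$, so $c_1Q\le n\le Q$ for an
absolute constant $c_1>0$.
\end{proof}

\section{Discussion and conclusion}\label{sec:discussion}

Corollary~\ref{cor:tight} determines, within \eqref{eq:range}, the value of a convex
objective on general closed sets. Convexity makes a deterministic dimension-free
guarantee possible. It does not improve on the order that randomized algorithms
already attain for all Lipschitz objectives. By Remark~\ref{rem:convex}, the factor
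$1/\delta$ is caused by the nonconvexity of the feasible set, although that set is
known and contains no information about $\sigma$.

\paragraph{Implications for algorithms.}
The lower bound permits exact projections onto $\cX$ and global minimization of any
model of $f$ over $\cX$. It therefore covers bundle and cutting-plane methods whose
nonconvex subproblems are solved exactly. At the smallest radius in \eqref{eq:range},
it exceeds $c_1\exp(c_0(L/\epsilon)^{1/4})$. Consequently, no dimension-free guarantee
for convex objectives on star-shaped sets can be polynomial in $L/\epsilon$ and
$\log(\Delta/(\delta L))$. The upper bounds concern oracle calls only, since
projecting onto $\cD_\delta(\bx)$ may be computationally expensive.

Two questions are left open. The first is the order of $\cT^{\rm det}_{\rm cvx}$ for
fixed $\epsilon$ as $\delta\to0$. Each additional scale in our construction uses part
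of the Lipschitz bound, and this produces the lower limit on $\delta$ in
\eqref{eq:range}. The second is to identify a geometric parameter of a prescribed set
that locates its complexity between Remark~\ref{rem:convex} and
Theorem~\ref{thm:lower}.

\appendix
\section{Proofs of the auxiliary estimates}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
(i) For $l\ge1$, we have $\|\bx^l\|^2=\rho_l^2-\rho_{l+1}^2$. Hence
$\|\Pi^l\|^2=\rho_{l+1}^{-2}-\rho_l^{-2}$, and the sum telescopes.

(ii) Write $\Pi^l=b_l\bx^l$, where $\bx^0:=1$, $b_0=1/\rho_1$, and
$b_l=1/(\rho_l\rho_{l+1})$ for $l\ge1$. Differentiate along a unit vector $\bu\in E$,
and let $\bu_{\ge l}$ keep its blocks of index at least $l$. Then
\[
 (\log\rho_l)'=\frac{\langle\bx,\bu_{\ge l}\rangle}{\rho_l^2},\qquad
 (\log\rho_l)''=\frac{\|\bu_{\ge l}\|^2}{\rho_l^2}
 -\frac{2\langle\bx,\bu_{\ge l}\rangle^2}{\rho_l^4}.
\]
Both quantities have absolute value at most $1$. Therefore $0<b_l\le1$,
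$|b_l'|\le2b_l$, and $|b_l''|\le6b_l$. The product rule and $\|\Pi\|=1$ give
$\|\Pi'\|\le1+2=3$ and $\|\Pi''\|\le4+6=10$. For every unit $\bw$, the Hessian of
$\langle\bw,\Pi\rangle$ is symmetric and thus has operator norm at most $10$. This
proves (ii).

(iii) Put $\vartheta_l=1-\rho_l^{-2}\in[0,1]$. The blocks of $D\Pi(\bx)\bx$ are
$-\vartheta_1\Pi^0$ and $(1-\vartheta_l-\vartheta_{l+1})\Pi^l$ for $l\ge1$. Hence
$\|D\Pi(\bx)\bx\|\le1$ for all $\bx$. For $s\ge1/2$, integration along the ray gives
$\|\Pi(s\bx)-\Pi(\bx)\|\le\log(1/s)\le2(1-s)$, and the claim follows from the triangle
inequality. For $s\le1/2$, use $\|\Pi(s\bx)-s\Pi(\bx)\|\le1+s\le3(1-s)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mask}]
(i) The function $G_i$ is the conjugate of a nonnegative $1$-strongly convex function
that vanishes at $\bo$ and has the unit ball as its domain. This gives all the
assertions. The gradient of $G_i$ is the maximizer in \eqref{eq:G}.

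(ii) Let $\Psi_\theta(\bw)$ be the expression maximized in \eqref{eq:G}, and let
$\bw_\theta$ be its maximizer. For $\theta=0$, the last term is minus the support
function of $K_i$. Conjugacy gives
$\max\Psi_0=\min_{\bq\in K_i}H(\|\bv-\bq\|)=G_i^0(\bv)$ and
$\bw_0=\nabla G_i^0(\bv)$. Since $0\le\Psi_\theta-\Psi_0\le Mn\theta=\eta^2$, the two
maxima differ by at most $\eta^2\le\eta$. Adding the strong-concavity inequalities at
the two maximizers gives
\[
 \|\bw_\theta-\bw_0\|^2
 \le(\Psi_\theta-\Psi_0)(\bw_\theta)-(\Psi_\theta-\Psi_0)(\bw_0)\le\eta^2 .
\]

(iii) Let $\bw$ maximize the expression after the deletion, and let $\nu\ge0$ be a
multiplier for the constraint $\frac12\|\bw\|^2\le\frac12$. For $l>k$, the optimality
condition in the coordinate $\bs_l$ gives
$\langle\bw,\bs_l\rangle=\langle\bv,\bs_l\rangle/(1+\nu)<\theta$. The deleted terms
thus vanish at $\bw$. They are nonpositive everywhere, so the two maxima agree.
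\end{proof}

\end{document}
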